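# A SHORT PROOF OF THE EQUAL ALLOCATION THEOREM FOR k-OUT-OF-n SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A budget $A$ is spent on $n$ components, built one after another, and at least $k$ of them are required to work. A component that receives the amount $x$ works with probability $P(x)$, where $P$ is nondecreasing and $P(0)=0$. Derman, Lieberman and Ross proved that spending $A/n$ at every stage is optimal if $\log(1-P)$ is convex. Under strict convexity it is the only optimal choice while the fate of the system is undecided. We prove both statements by a single induction on $n$, using the fact that a geometric sequence minus a linear one is convex. We also give a short derivation of their optimal policy for $k=2$ and $P(x)=\min(x,1)$.

## 1. Introduction.

A builder has $A$ dollars and $n$ attempts with which to obtain $k$ working components. An attempt that receives $x\ge0$ dollars succeeds, given the past, with probability $P(x)$, where $P$ is nondecreasing and $P(0)=0$. A *policy* chooses each amount in the light of the earlier outcomes and never spends more than $A$ in all. Stopping early amounts to spending $0$ on the remaining attempts. Randomized policies are mixtures of nonrandomized ones, so we consider only the latter. Writing $S$ for the number of successes, we seek to maximize $\Pr\{S\ge k\}$.

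The main theorem of Derman, Lieberman and Ross [2, Theorem 1] says that equal allocation is optimal when $\log(1-P)$ is convex. Theirs is the only proof of this sequential result that we know. It uses a double induction with a separate treatment of $n=k$. It obtains an optimal policy from the continuity of the value function, and then improves an unequal one by averaging its first two investments. That step requires a lemma on the concavity of $\log P$, proved by differentiating twice. Finally, an approximation passes from strictly convex to convex functions.

The proof below needs none of these steps. From [2] it keeps the idea of using induction to equalize the last $n-1$ investments. It then compares the resulting distribution directly with the binomial, and the comparison turns out to be decided by the probability of no successes. The sign-change method used for this is that of Whitt [6] and Yu [7]; see Remark (i).

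Section 2 records the one inequality that we take from the convexity hypothesis, and Section 3 proves the theorem. Section 4, which is independent of the others, treats the linear case with $k=2$.

## 2. The Case of One Working Component.

In Sections 2 and 3 we assume that $\log(1-P)$ is finite and convex, so that $P<1$. (For the value $P=1$, see Remark (iii).)

Suppose that $x\in[0,A]$ is spent on one attempt and $y=(A-x)/(n-1)$ on each of the others, where $n\ge2$. Since $A/n=\frac1n x+\frac{n-1}{n}y$, the definition of convexity gives

$$
\bigl(1-P(A/n)\bigr)^n\le \bigl(1-P(x)\bigr)\bigl(1-P(y)\bigr)^{n-1}. \tag{1}
$$

Thus equal allocation is no more likely than this one to produce no working component. The inequality is strict if the convexity is strict and $x\ne A/n$.

## 3. The Case of General k.

**Theorem 1** (Derman, Lieberman and Ross): *Suppose that $\log(1-P)$ is convex and $1\le k\le n$. Let $B$ be binomial with parameters $n$ and $P(A/n)$. Then every policy satisfies*

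$$
\Pr\{S\ge k\}\le\Pr\{B\ge k\}, \tag{2}
$$

*so it is optimal to spend $A/n$ at each stage. If the convexity is strict, then every optimal policy almost surely spends $A/n$ at each stage until $k$ successes have been obtained or have become impossible.*

**Proof:** We prove (2) for all $A$ and $k$ by induction on $n$. Note that it holds trivially for $k=0$ and for $k>n$. Let $x$ be the first investment of the policy. For $n=1$, (2) says that $P(x)\le P(A)$.

For $n\ge2$, put $y=(A-x)/(n-1)$ and let $Y$ be binomial with parameters $n-1$ and $P(y)$. Whatever the first outcome, $A-x$ dollars and $n-1$ attempts remain. The induction hypothesis therefore gives

$$
\Pr\{S\ge k\}\le P(x)\Pr\{Y\ge k-1\}+\bigl(1-P(x)\bigr)\Pr\{Y\ge k\}=\Pr\{T\ge k\},
$$

where $T$ is the number of successes under the fixed allocation $(x,y,\dots,y)$. Inequality (1) says that $\Pr\{B=0\}\le\Pr\{T=0\}$. By Lemma 1 below, $\Pr\{T\ge k\}\le\Pr\{B\ge k\}$, which proves (2).

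If the convexity is strict and $x\ne A/n$, then (2) is strict. For $n\ge2$ this is because (1) is strict, and for $n=1$ it is because $P$ cannot be constant on $[x,A]$. So an optimal policy begins with $A/n$. It must also continue optimally after every history of positive probability, so the same conclusion holds at each later stage at which the outcome is undecided. ∎

It remains to prove the comparison.

**Lemma 1:** *Let $n\ge2$ and $u,v,p\in[0,1)$. Let $T$ count the successes in $n$ independent trials, one with success probability $u$ and the rest with success probability $v$. Let $B$ be binomial with parameters $n$ and $p$. If $\Pr\{B=0\}\le\Pr\{T=0\}$, then $\Pr\{B\ge k\}\ge\Pr\{T\ge k\}$ for $1\le k\le n$. If the first inequality is strict, so is the second.*

**Proof:** Put $d_j=\Pr\{B=j\}-\Pr\{T=j\}$ for $0\le j\le n$. Then $d_0\le0$, and the difference of the two tails is

$$
D=\sum_{j\ge k}d_j=-\sum_{j<k}d_j .
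$$

Suppose that $v>0$. Dividing $d_j$ by $w_j=\binom nj v^j(1-v)^{n-j}>0$ gives

$$
\frac{d_j}{w_j}=\Bigl(\frac pv\Bigr)^{j}\Bigl(\frac{1-p}{1-v}\Bigr)^{n-j}-\Bigl[\frac jn\cdot\frac uv+\frac{n-j}{n}\cdot\frac{1-u}{1-v}\Bigr], \tag{3}
$$

where the two terms in brackets come from the success and the failure of the exceptional trial. This is a nonnegative geometric sequence minus a linear one, so it is convex in $j$. Hence the indices with $d_j\le0$ form an interval, and this interval contains $0$. If it contains $k$, the second expression for $D$ gives $D\ge-d_0$. If it does not, the first gives $D>0$. In either case both assertions follow.

If $v=0$, then $T\le1$. So $D=-d_0$ for $k=1$, and $D=\Pr\{B\ge k\}$ for $k\ge2$. The latter is positive when $d_0<0$, because then $p>0$. ∎

**Remarks.**

(i) The inequality of Lemma 1 is known for independent trials with arbitrary success probabilities. It follows from the majorization results of Pledger and Proschan [4]; see also Boland, Singh and Cukic [1] and the history given by Klenke and Mattner [3, Section 1.5]. The closest argument to ours is that of Yu [7, Theorem 2 and Example 0], who obtains the single change of sign from Newton's inequalities, using the relative log-concavity of Whitt [6]. These results concern probabilities fixed in advance. What we add is that the sequential problem needs only the case of one exceptional trial. In that case identity (3) replaces both majorization and Newton's inequalities, and it yields uniqueness as well.

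(ii) Equal allocation ignores the outcomes, so it is also optimal when all investments must be chosen in advance. Under strict convexity it is the only optimal vector, since any of the components may be regarded as the first.

(iii) Nothing is lost by assuming $P<1$. If the value $\log0=-\infty$ is allowed and $P(z)=1$ for some $z$, then convexity and monotonicity force $P=1$ on $(0,\infty)$. The convexity is then not strict, and for $A>0$ equal allocation succeeds with certainty.

## 4. The Linear Case with k = 2.

Now let $P(x)=\min(x,1)$, $k=2$ and $n\ge2$. A budget of $2$ guarantees success, so we take $0\le A<2$. Define

$$
f(x)=(1-x)\Bigl(1-\frac{A-x}{n-1}\Bigr)^{n-1},\qquad \max(0,A-1)\le x\le\min(1,A).
$$

With $y=(A-x)/(n-1)$ we have $f'(x)=(1-y)^{n-2}(y-x)$. Hence $f$ is largest at $a=\max(A/n,\,A-1)$.

The next result is Theorems 2 and 3 of [2], where it is obtained by checking the optimality equation case by case.

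**Theorem 2** (Derman, Lieberman and Ross): *Let $P(x)=\min(x,1)$, $k=2\le n$ and $0\le A<2$. The maximal probability of success is $A-1+f(a)$. It is attained by spending $a$ first, then $(A-a)/(n-1)$ at each stage as long as no attempt has succeeded, and all that is left immediately after the first success.*

**Proof:** If $r$ dollars and at least one attempt remain after the first success, the expected number of further successes is at most $r$. The chance of another success is therefore at most $\min(1,r)$, and spending $r$ at once attains this. So we need only choose the amounts $x_1,\dots,x_n\in[0,1]$ to be spent while every attempt has failed. Put

$$
r_i=A-x_1-\dots-x_i,\qquad Q_i=(1-x_1)\cdots(1-x_i),
$$

with $r_0=A$ and $Q_0=1$. The probability of success is

$$
R=\sum_{i=1}^{n-1}Q_{i-1}x_i\min(1,r_i).
$$

Raising $x_{n-1}$ if necessary, we may assume that $r_{n-1}\le1$. Since $x_n$ does not appear in $R$, we may take $x_n=r_{n-1}$, so that $r_n=0$.

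Let $t\ge1$ be the first index with $r_t\le1$. The terms of $R$ with $i<t$ add up to $1-Q_{t-1}$. The others, together with a zero term for $i=n$, telescope, because $Q_{i-1}x_ir_i=Q_i(1-r_i)-Q_{i-1}(1-r_{i-1})$. Hence

$$
R=1-Q_{t-1}(2-r_{t-1})+Q_n. \tag{4}
$$

*Case 1: $t=1$.* By (4) and the inequality of the arithmetic and geometric means,

$$
R=A-1+Q_n\le A-1+f(x_1)\le A-1+f(a).
$$

The stated policy falls under this case and gives equality.

*Case 2: $t\ge2$.* Here $A>1$. Put $\delta=r_{t-1}-1$, so that $0<\delta\le x_t$ and

$$
1-x_t\le(1-\delta)\bigl(1-(x_t-\delta)\bigr).
$$

The numbers $x_t-\delta,x_{t+1},\dots,x_n$ are nonnegative and have sum $1$, and there are at most $n-1$ of them. Pad them with zeros to $n-1$ numbers. The inequality of the means then gives

$$
Q_n\le Q_{t-1}(1-\delta)\,c,\qquad c=\Bigl(1-\frac1{n-1}\Bigr)^{n-1}.
$$

Also $Q_{t-1}(1-\delta)\ge1-(x_1+\dots+x_{t-1}+\delta)=2-A$. So, by (4),

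$$
R\le1-Q_{t-1}(1-\delta)(1-c)\le1-(2-A)(1-c)=A-1+f(A-1),
$$

which is at most $A-1+f(a)$. ∎

**Remark.** An extension of this policy to general $k$ was conjectured in [2] to be optimal. Storopoli [5] shows that it is optimal for small budgets, but not in general.
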